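# Where does q-means stop? Converged centroids take $\varepsilon^{-3/2}$ quantum queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lloyd's algorithm for $k$-means stops when every centroid is close to the mean of its cluster. The $q$-means algorithm performs one iteration to accuracy $\varepsilon$ with about $\varepsilon^{-1}$ quantum queries to the data, against $\varepsilon^{-2}$ classically. We ask how many queries are needed, by any method, to find centroids that pass the stopping test to accuracy $\varepsilon$ and cost no more than the initial ones. The classical exponent is still $2$. We show that the quantum exponent is $3/2$. For any dataset in the unit ball of $\mathbb R^d$, our algorithm makes $\widetilde O(k^2d^2\varepsilon^{-3/2})$ queries. Conversely, for every $\gamma>0$, at least $\varepsilon^{-3/2+\gamma}$ queries are necessary with two clusters in dimension $\varepsilon^{-\gamma}$. The lower bound hides a multiscale chain of keys in a $2$-means instance and analyses it with a compressed oracle that tracks the posterior distribution of the keys. If labels may be wrong by a slack $\tau$, the quadratic speedup returns at $\tau\approx\varepsilon^{2/3}$.

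## 1 Introduction

Let $v_1,\dots,v_n$ lie in the unit ball of $\mathbb R^d$. The $k$-means cost of centroids $C=(c_1,\dots,c_k)\in\mathbb R^{kd}$ is
$$F(C)=\frac1n\sum_{i\in[n]}\min_{j\in[k]}\|v_i-c_j\|^2 .$$
Lloyd's algorithm [1] labels each vector by its nearest centroid and moves each centroid to the mean of its cluster. It repeats these steps until the centroids hardly move.

Kerenidis, Landman, Luongo, and Prakash [2] introduced a quantum version, $q$-means, which tolerates two errors. The means are computed to accuracy $\varepsilon$, and the labels $\ell_i$ need only be *$\tau$-valid*, meaning $\|v_i-c_{\ell_i}\|^2\le\min_j\|v_i-c_j\|^2+\tau$. Cornelissen, Doriguello, Luongo, and Tang [3] found how the cost of one iteration depends on $\varepsilon$.

**Fact 1** ([3]; see also [4]). *If all clusters have size $\Omega(n/k)$, one iteration can be performed to accuracy $\varepsilon$ with $\widetilde O(\mathrm{poly}(k,d)\,\varepsilon^{-2})$ classical queries or $\widetilde O(\mathrm{poly}(k,d)\,\varepsilon^{-1})$ quantum queries. Both exponents of $\varepsilon$ are optimal.*

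The iterations serve to reach centroids that pass the stopping test, and we study that goal directly. The *residual* of a labelling is the vector in $\mathbb R^{kd}$ whose $j$-th block is $\frac1n\sum_{i:\ell_i=j}(c_j-v_i)$. Call $C$ *$(\varepsilon,\tau)$-converged* if some $\tau$-valid labelling has a residual of norm at most $\varepsilon$. For clusters of size $\Omega(n/k)$, this is the stopping rule of [3] up to a factor $O(k)$ in the threshold.

**Problem $\mathrm{Conv}(\varepsilon,\tau)$.** Given initial centroids $C^0$ in the unit ball and query access to the data, output an $(\varepsilon,\tau)$-converged $C$ with $F(C)\le F(C^0)$.

These are the two guarantees of Lloyd's algorithm. Some condition on the cost is needed, since placing all centroids at the global mean makes the residual zero.

The usual descent argument bounds the number of iterations by $O(\varepsilon^{-2})$, so iterating $q$-means gives $\varepsilon^{-3}$ queries. A classical algorithm that reuses one sample needs only $\varepsilon^{-2}$. It is therefore unclear whether a quantum computer helps at all, or whether it too can converge for the price of one iteration.

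### 1.1 Our results

We show that the quantum speedup survives but is less than quadratic.

| Task | Classical | Quantum |
|---|---|---|
| One iteration [3] (optimal) | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $\mathrm{Conv}(\varepsilon,0)$ by iterating [3] | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ |
| $\mathrm{Conv}(\varepsilon,0)$ (optimal) | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
| $\mathrm{Conv}(\varepsilon,\tau)$, balanced clusters (optimal) | $\varepsilon^{-2}$ | $\varepsilon^{-1}+(\varepsilon+\tau)^{-3/2}$ |

*Table 1: Query complexities, up to logarithms and factors polynomial in $k$ and $d$. "Optimal" refers to the exponents.*

**Result 1.** *There is a quantum algorithm that solves $\mathrm{Conv}(\varepsilon,0)$ on every dataset in the unit ball with $\widetilde O(k^2d^2\varepsilon^{-3/2})$ queries. For every $\gamma>0$ and all small enough $\varepsilon$, every quantum algorithm needs $\varepsilon^{-3/2+\gamma}$ queries on some instance with $k=2$, $d\le\varepsilon^{-\gamma}$, and $n\le\varepsilon^{-3}$.*

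Hence no algorithm makes $\mathrm{poly}(k,d,\log n)\,\varepsilon^{-c}$ queries with $c<3/2$. These are statements about queries. One step of our algorithm solves $k$-means on a stored sample, which takes time exponential in $kd$, though independent of $n$.

The exponent has a short heuristic explanation. A sample of size $m$ gives centroids whose cost is within $m^{-1/2}$ of optimal. It also predicts the change in the residual over a distance $s$ to within $\sqrt{s/m}$, so it can guide the descent for a distance $s=\varepsilon^2m$. Each such stretch lowers the cost by $\varepsilon s$ and ends with a quantum correction that takes $\sqrt s/\varepsilon$ queries. The total is $m+1/(\varepsilon^3m)$, which is smallest at $m=\varepsilon^{-3/2}$. Our hard instance has the same proportions. It contains about $\varepsilon^{-3/4}$ keys, which must be found in order at about $\varepsilon^{-3/4}$ queries each.

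### 1.2 Related work and future directions

The works [2, 3, 4] bound the cost of one iteration. Jaiswal [5] and Xue et al. [6] approximate the optimal cost, with bounds that are exponential in $k/\varepsilon$ and polynomial in $n$, respectively. The residual is half a gradient of $F$ [7], so our problem is one of finding a stationary point. The quantum algorithms for smooth stochastic and finite-sum objectives in [8, 9] use at least $\varepsilon^{-2}$ queries. The lower bounds of Zhang and Li [10] concern high dimension and oracles that return derivatives at one point, whereas a data query reveals an entire summand. To our knowledge, no exponent below $2$ had been achieved for our problem, and no exponent above $1$ had been ruled out.

Our algorithm corrects a sampled gradient at occasional anchor points, as in SVRG [11]. Quantum mean estimation was applied to gradient differences in [8, 9]. We organise those differences by the binary counter of Dwork et al. [12].

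Chains of hidden vectors are standard in lower bounds for stationary points [13]. Zhou, Liu, and Suzuki [14] use a recursive multiscale construction against classical gradient queries. We represent our function by ridge functions, in the spirit of Barron [15]. The analysis builds on Zhandry's compressed oracle [16], in the form for product distributions due to Hamoudi and Magniez [17]. Our input is a mixture of product distributions, which we handle by weighting the database with clipped likelihood ratios. One estimate uses an inequality of the type proved by Gopalan and Yehudayoff [18].

Three questions remain open: the optimal dependence on $k$ and $d$, the exponent in each fixed dimension, and whether $\varepsilon^{-3/2}$ queries can be achieved in polynomial time.

## 2 Preliminaries

Norms are Euclidean unless indicated otherwise. The notation $\widetilde O$ hides logarithms of $k$, $d$, $1/\varepsilon$, and the inverse failure probability $1/\delta$. We assume $\varepsilon\le1/16$ and $\tau\le1$.

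**Fact 2** (Quantum mean estimation [19, Theorem 3.3]). *Let $X\in\mathbb R^\kappa$ satisfy $\|X\|\le1$ and $\mathbb E\|X\|\le L$. Given unitaries that prepare its probability space and evaluate $X$, one can estimate $\mathbb EX$ to Euclidean error $\eta$ with probability $1-\delta$. This takes $O(1+\sqrt{\kappa L}/\eta)$ calls, up to logarithms of $\kappa$, $1/\eta$, and $1/\delta$.*

**Fact 3** (Vector Bernstein inequality [20]). *Suppose $\|X\|\le B$ and $\mathbb E\|X\|^2\le\sigma^2$. With probability $1-\delta$, the average of $m$ independent copies is within $O\big(\sigma\sqrt{\log(2/\delta)/m}+B\log(2/\delta)/m\big)$ of $\mathbb EX$.*

**Fact 4** (Uniform convergence [21]). *Draw $n$ independent points from a distribution on the unit ball of $\mathbb R^d$. With probability $0.99$, the empirical mass and first moment of every halfspace are within $\mathrm{poly}(d)/\sqrt n$ of their expectations.*

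**Fact 5** (Approximate counting [22]; see also [3]). *For $n\ge\varepsilon^{-2}$, estimating the Hamming weight of an $n$-bit string to within $\varepsilon n$ takes $\Omega(\varepsilon^{-2})$ classical queries and $\Omega(\varepsilon^{-1})$ quantum queries.*

### 2.1 Computational models

A classical query returns $v_i$. A quantum query is the QRAM map $|i\rangle|\bar0\rangle\mapsto|i\rangle|v_i\rangle$ or its inverse, and arithmetic is exact. Counting matrix entries instead, as [3] does, changes the bounds by at most a factor $d$. The model does not include precomputed norm-sampling structures.

## 3 Classical algorithm

We begin with the standard sample-reuse argument, which the quantum algorithm extends. Put $\kappa=kd$ and $f_i(C)=\min_j\|v_i-c_j\|^2$. Let $\ell_i$ be the nearest label, with ties broken by index. Let $g_i(C)\in\mathbb R^\kappa$ equal $c_{\ell_i}-v_i$ in block $\ell_i$ and zero elsewhere. The residual is $G=\frac1n\sum_ig_i$, and keeping the old label gives
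$$f_i(C')\le f_i(C)+2\langle g_i(C),C'-C\rangle+\|C'-C\|^2. \tag{1}$$

Fix a cubic grid through $C^0$ whose spacing is $\Theta(\varepsilon^2/\kappa)$ and at most $\varepsilon^2/(200\kappa)$. Let $\mathcal N$ consist of its points with $\|C\|\le(\kappa/\varepsilon)^{10}$ and $\min_j\|c_j\|\le4$. On $\mathcal N$ we have $\|g_i\|\le5$ and $|f_i(C)-f_i(C')|\le10\|C-C'\|$.

Let $\mathrm{step}(C,u)$ be the grid point nearest to $C-\frac\varepsilon4u/\|u\|$. A step has length at most $\varepsilon/2$. Suppose $\|u-G(C)\|\le\varepsilon/4$. If $\|u\|\le3\varepsilon/4$, then $C$ is converged. Otherwise $\langle G(C),u/\|u\|\rangle\ge\varepsilon/2$, and (1) gives
$$F(\mathrm{step}(C,u))\le F(C)-\varepsilon^2/8. \tag{2}$$

Write $F_S,G_S$ for the averages over a uniform sample $S$ of size $m\ge\lambda:=\log(|\mathcal N|/\delta)=\widetilde O(\kappa)$. Define the pseudometric $\varrho(A,C)=\frac1n\sum_i\|g_i(A)-g_i(C)\|$. By Fact 3 and a union bound, with probability $1-\delta/2$ all $A,C\in\mathcal N$ satisfy
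$$\begin{aligned}
|(F_S-F)(C)|+\|(G_S-G)(C)\|&=O(\sqrt{\lambda/m}),\\
|(F_S-F)(C)-(F_S-F)(A)|&=O(\|C-A\|\sqrt{\lambda/m}),\\
\|(G_S-G)(C)-(G_S-G)(A)\|&=O(\sqrt{\varrho(A,C)\lambda/m}+\lambda/m).
\end{aligned}\tag{3}$$

**Theorem 6** (Classical algorithm). *$\mathrm{Conv}(\varepsilon,0)$ can be solved with probability $1-\delta$ using $\widetilde O(kd/\varepsilon^2)$ classical queries.*

*Proof.* Take $m=O(\lambda/\varepsilon^2)$. Starting from $C^0$, replace $C$ by $\mathrm{step}(C,G_S(C))$ until $\|G_S(C)\|\le3\varepsilon/4$. Since $F(C^0)\le4$, (2) and (3) allow at most $32/\varepsilon^2$ steps. A point of cost at most $4$ has a centroid of norm at most $3$, so the iterates stay in $\mathcal N$. ∎

## 4 Quantum algorithm

We now use a sample that is too small to estimate the residual, and ask it only for changes in the residual. Set
$$s=\frac{\sqrt\varepsilon}{\kappa},\qquad R=2\sqrt\kappa\,s,\qquad \Delta=\frac{\varepsilon^{3/4}}{\sqrt\kappa},\qquad m=\Theta(\lambda\kappa\,\varepsilon^{-3/2}),$$
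and choose the grid spacing to divide $R$.

**Theorem 7** (Quantum algorithm). *$\mathrm{Conv}(\varepsilon,0)$ can be solved with probability $1-\delta$ using $\widetilde O(k^2d^2\varepsilon^{-3/2})$ quantum queries.*

> **Algorithm 1.**
> 1. Sample $m$ vectors. Let $C^1$ minimise $F_S$ over the grid points whose centroids all have norm at most $2$. Set $C\leftarrow C^1$ if $F_S(C^1)\le F_S(C^0)-2\Delta$, and $C\leftarrow C^0$ otherwise. Set $t\leftarrow0$.
> 2. *(Jumps.)* While some coordinate move $C'=C\pm Re_\iota$ has $F_S(C')\le F_S(C)-R^2/2$, set $C\leftarrow C'$ and $t\leftarrow0$.
> 3. *(Anchor.)* Set $A_t\leftarrow C$. If $t=0$, let $u_0$ be a quantum estimate of $G(A_0)$. Otherwise let $2^h$ be the largest power of two dividing $t$, and let $u_t$ be $u_{t-2^h}$ plus a quantum estimate of $G(A_t)-G(A_{t-2^h})$.
> 4. *(Round.)* While $\|C-A_t\|<s/2$, put $u=u_t+G_S(C)-G_S(A_t)$. Output $C$ if $\|u\|\le3\varepsilon/4$, and otherwise set $C\leftarrow\mathrm{step}(C,u)$.
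> 5. Increase $t$ by one and return to line 2.

*Proof.* If $\varepsilon>\kappa^{-2}$, Theorem 6 suffices. So assume $\varepsilon\le\kappa^{-2}$, which gives $\varepsilon\le s$. Choose the constant in $m$ so that the first two bounds in (3) are $\Delta$ and $\Delta\|C-A\|$, and the third is at most $\varepsilon/8$ whenever $\varrho(A,C)\le9\kappa^2s$.

Let $T=1+40\Delta/(s\varepsilon)=O(\sqrt\kappa\,\varepsilon^{-3/4})$. Each quantum estimate is made with error $\varepsilon/(16+8\log_2T)$ and failure probability $\delta/\mathrm{poly}(\kappa/\varepsilon)$. Assume that (3) holds and all estimates succeed. As in Theorem 6, the bounds below on the cost and the number of moves keep every point examined in $\mathcal N$.

After line 1 we have $F(C)\le F(C^0)$. Rounding an optimal solution to the grid shows that $F_S(C^1)\le\min F+2\Delta$, so also $F(C)\le\min F+5\Delta$.

Since $\Delta\le R/4$, a jump lowers $F$ by at least $R^2/4=\varepsilon/\kappa$. At an anchor, no coordinate move lowers $F$ by more than $R^2$. Lemma 8 below then gives $\varrho(A_t,C)\le9\kappa^2s$ throughout the round, including at its endpoint. The vector $u_t$ is a sum of at most $2+\log_2T$ estimates, so $\|u-G(C)\|\le\varepsilon/4$ in line 4. Thus the output is converged and the cost never increases.

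A completed round has at least $s/\varepsilon$ steps, so it lowers $F$ by at least $s\varepsilon/8$. There are therefore at most $T$ rounds and $O(\sqrt\kappa\,\varepsilon^{-1/4})$ jumps.

It remains to count queries. By Fact 2, each estimate of $G(A_0)$ takes $\widetilde O(\sqrt\kappa/\varepsilon)$ queries, for a total of $\widetilde O(\kappa\,\varepsilon^{-5/4})$. For each $h$, we estimate at most $T/2^h$ differences between anchors that are $2^h$ rounds apart. Such anchors have $\varrho\le2^h\cdot9\kappa\sqrt\varepsilon$, so each estimate takes $\widetilde O(2^{h/2}\kappa\,\varepsilon^{-3/4})$ queries. Summing over $h$ gives $\widetilde O(\kappa^{3/2}\varepsilon^{-3/2})$. The sample takes $\widetilde O(\kappa^2\varepsilon^{-3/2})$ queries. ∎

The next lemma is the reason we need no density assumption on the data. If the summands of the residual change quickly near $A$, then some jump is available.

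**Lemma 8** (Stability). *If $F(A\pm Re_\iota)\ge F(A)-R^2$ for all $\iota\in[\kappa]$ and both signs, then $\varrho(A,C)\le9\kappa^2s$ whenever $\|C-A\|\le s$.*

*Proof.* The function
$$\phi_i(C)=f_i(A)+2\langle g_i(A),C-A\rangle+\|C-A\|^2-f_i(C)$$
is nonnegative by (1). It is also convex, being a maximum of $k$ convex quadratics. Let $\Theta_i=\sum_{\iota,\pm}\phi_i(A\pm Re_\iota)$. The hypothesis gives $\frac1n\sum_i\Theta_i\le4\kappa R^2=16\kappa^2s^2$.

The convex hull of the points $A\pm Re_\iota$ contains the ball of radius $2s$ about $A$, so $0\le\phi_i\le\Theta_i$ on that ball. Every subgradient at $C$ therefore has norm at most $\Theta_i/s$. One such subgradient is $2g_i(A)-2g_i(C)+2(C-A)$. Hence $\|g_i(A)-g_i(C)\|\le s+\Theta_i/(2s)$, and we average over $i$. ∎

**Corollary 9** (Approximate labels). *If the clusters encountered have size $\Omega(n/k)$, then $\mathrm{Conv}(\varepsilon,\tau)$ can be solved with $\widetilde O\big(\mathrm{poly}(k,d)(\varepsilon^{-1}+(\varepsilon+\tau)^{-3/2})\big)$ quantum queries.*

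*Proof.* For $\tau\le\varepsilon$, use Theorem 7. Otherwise apply it with accuracy $\Theta(\tau/k)$, so that each $c_j$ is within $\tau/20$ of its cluster mean. Estimate these means to within $\varepsilon/20$ by Fact 2. Replace $c_j$ by the estimate whenever the two are more than $\varepsilon/10$ apart.

No centroid moves away from its mean, so the cost does not increase. The old labelling now has residual at most $\varepsilon$. Each centroid has moved by at most $\tau/10$, so that labelling is $\tau$-valid. ∎

## 5 Lower bounds

We first record what follows from approximate counting.

**Theorem 10.** *For $k=2$, $d=1$, and $n\ge\varepsilon^{-2}$, the problem $\mathrm{Conv}(\varepsilon,\tau)$ requires $\Omega(\varepsilon^{-2})$ classical queries and $\Omega(\varepsilon^{-1})$ quantum queries.*

*Proof.* Put half of the points at $-1$, and let the other half encode a bit string with values $0.9$ and $1$. The centroids $C^0=(-1,1)$ cost at most $1/200$. Any solution of this cost has a centroid within $0.1$ of a point of each half, so every valid labelling separates the halves. Convergence then gives the mean of the second half to within $2\varepsilon$. Apply Fact 5. ∎

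The rest of the section proves the exponent $3/2$. We build a function whose approximate critical points reveal the last of a chain of keys (Section 5.1). We realise it by a $2$-means instance (Sections 5.2 and 5.3) and show that the last key is hard to find (Section 5.4).

The notation of Sections 3 and 4 is no longer in use. Fix a large constant $J$, let the integer $K$ tend to infinity, and set
$$p=\lceil\log K\rceil,\quad D=p^6,\quad L=\lfloor K^3/p\rfloor,\quad r_j=K^{-2j},\quad \sigma_j=K^{-3j}.$$
We write $\mathrm{poly}$ for a factor $K^{O(1)}$ whose exponent is **independent of $J$**. Other constants may depend on $J$. A quantity is *negligible* if it is $K^{-\omega(1)}$, uniformly in all other variables. For functions of $x$, the symbol $\approx$ means that both the values and the gradients differ negligibly.

### 5.1 A function with hidden critical points

A *node of level $j\le J$* is a sequence $a=(l_1,\dots,l_j)\in[L]^j$ with $l_i<L$ for all $i<j$. Number the nodes $1,\dots,N$ in lexicographic order, with prefixes first. Then $(L-1)^J\le N\le K^{3J}$, and the last node is $(L)$. For $a\ne N$, the successor $a+1$ is

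- $(l_1,\dots,l_{j-1}+1)$ if $l_j=L$;
- $(l_1,\dots,l_j+1)$ if $l_j<L$ and $j=J$;
- $(l_1,\dots,l_j,1)$ otherwise.

A node ending in $1$ is *eldest*. For $i\le j$, write $a^{[i]}=(l_1,\dots,l_{i-1},1)$.

Each node has a *key* $z_a\in\mathbb R^D$. We fix $z_1=0$, and put $z_{N+1}=0$ for notational convenience. All coordinates of the other keys are independent standard Gaussians conditioned to lie in $[-\sqrt D,\sqrt D]$.

Level $j$ has a *pointer* $t_j\in\mathbb R$ and *registers* $y_{j,1},\dots,y_{j,L}\in\mathbb R^D$. We freeze $y_{1,1}=0$, which leaves $d$ variables with $K^3\le d<K^4$. Let $x\in\mathbb R^d$ list them, with those of level $j$ multiplied by $\rho r_j$, where $\rho=d^{-7}$. The register of $a$ is $y_a=y_{j,l_j}$, and its error is $e_a=y_a-z_a$.

The conditions $|t_j|\le L$ and $\|y_{j,l}\|_\infty\le\sqrt D$ define a box $\mathcal X=\prod_s[-B_s,B_s]$. Its half-widths satisfy $B_s\ge\rho K^{-2J}$ and $\|(B_s)_s\|\le\rho K$. A vector $\mathbf n$ is *outward at $x$* if $\mathbf n_sx_s\ge0$ for all $s$, and $\mathbf n_s=0$ whenever $|x_s|\le B_s$.

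Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. With $\Delta(t)=\sqrt{1+t^2}$, define
$$\mathsf c_1(t)=4L-\Delta(t-1),\qquad \mathsf c_l(t)=2+\Delta(t-l+1)-\Delta(t-l)\quad(l\ge2).$$
For $a=(l_1,\dots,l_j)$, put
$$Q_a=\sum_{i<j}\Big\|\frac{r_i}{r_j}e_{a^{[i]}}\Big\|^2+\sum_{l\le l_j}\|e_{(l_1,\dots,l_{j-1},l)}\|^2,$$
$$T_a=\sigma_j\,e^{-Q_a/2}\prod_{i<j}\chi(t_i-l_i)\cdot\Big[\mathsf c_{l_j}(t_j)+\frac{\chi(t_j-l_j)}{D^2}\sum_{\iota\in[D]}\cos\frac{(e_{a+1})_\iota}{D}\Big].$$
The cosines are omitted for $a=N$. Our function is $\Psi=\sum_aT_a$. The Gaussian factor rewards correct keys, the terms $\mathsf c_l$ make the pointer count them, and the cosines pull the next register towards its key.

**Lemma 11.** *If $x\in2\mathcal X$ and $\|\nabla\Psi(x)-\mathbf n\|\le K^{-J-6}$ for some outward $\mathbf n$, then $\|y_N-z_N\|\le1$.*

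*Proof.* Call $a$ *live* if $|t_i-l_i|<\frac12$ for all $i<j$. Only live nodes contribute to $\nabla\Psi$, and distinct live nodes have distinct registers. Their terms involve the registers only through the errors of live nodes.

On $2\mathcal X$ we have $\mathsf c_l\ge1$, and the cosines have arguments in $[-1,1]$. So for a live node $b$, the quantities $-\langle e_b,\nabla_{y_b}T_a\rangle$ are all nonnegative. So is the inner product of $e_b$ with the corresponding block of $\mathbf n$. If $b$ has level $i$, it follows that
$$-\langle e_b,\nabla_{y_b}T_a\rangle\le K^{-J-6}r_i\|e_b\|\qquad\text{for every }a. \tag{4}$$

Suppose $|t_i-l_i|\le\frac14$ for all $i<j$. For each summand $\|u\|^2$ of $Q_a$, inequality (4) and $\sigma_j/r_j\ge K^{-J}$ give $e^{-Q_a/2}\|u\|\le K^{-6}$. There are at most $K^3$ summands, so
$$Q_ae^{-Q_a}\le K^{-9}. \tag{5}$$
If also $|t_j-l_j|\le\frac14$ and $a\ne N$, apply (4) with $b=a+1$. Using $\theta\sin\theta\ge\theta^2/2$ on $[-1,1]$, we get
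$$e^{-Q_a/2}\|e_{a+1}\|\le2D^4K^{-4}\le K^{-3}. \tag{6}$$

We now descend through the levels. At level $j$ we have chosen $l_1,\dots,l_{j-1}<L$ such that

- $|t_i-l_i|\le\frac14$ for all $i<j$;
- $Q_{(l_1,\dots,l_{j-1},1)}\le1$;
- $\|e_{(l_1,\dots,l_{j-1}+1)}\|\ge1$, if $j>1$.

This holds for $j=1$ because $e_1=0$. Abbreviate $Q^l=Q_{(l_1,\dots,l_{j-1},l)}$, which is nondecreasing in $l$. Let $l_j$ be the largest $l$ with $Q^l\le1$. By (5), $Q^l\le3K^{-9}$ for $l\le l_j$, and $e^{-Q^l/2}\le K^{-9/2}$ for $l>l_j$. In particular, if $l_j<L$, then $\|e_{(l_1,\dots,l_j+1)}\|\ge1$.

Differentiate $\Psi$ in $t_j$. The terms $\mathsf c_l$ with $l\le l_j$ telescope. The cosines contribute $O(\sigma_j/D)$, and the deeper levels contribute $O(L\sigma_{j+1})=o(\sigma_j)$. Hence
$$\partial\Psi/\partial t_j=-\sigma_j\big(\Delta'(t_j-l_j)+o(1)\big).$$
The corresponding entry of $\mathbf n$ is zero or has the sign of $t_j-l_j$. Therefore $|t_j-l_j|\le\frac14$.

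Let $a=(l_1,\dots,l_j)$. If $a=N$, we are done. Otherwise (6) gives $\|e_{a+1}\|\le2K^{-3}$. If $l_j=L$ or $j=J$, this contradicts one of the two lower bounds on errors above. In the remaining case $a+1=(l_1,\dots,l_j,1)$ and $Q_{a+1}=K^4Q^1+\|e_{a+1}\|^2\le1$, so we pass to level $j+1$. The descent must end, and it can end only at $a=N$. ∎

### 5.2 Encoding the function in random records

A *record* $\omega$ is drawn from a fixed probability space $(\Omega,\mathbb P)$. It consists of a uniform level $j\in[J]$ and the following components, which are independent given $j$:

- uniform $l\in[L]$, $\iota\in[D]$, and $\varsigma\in\{\pm1\}$, and a uniform register $\mathsf r$ of level at most $j+1$;
- standard Gaussians $w_1,\dots,w_J,\xi_1,\dots,\xi_L\in\mathbb R^D$, each conditioned to have squared norm in $[D/2,2D]$ and entries in $[-p,p]$;
- a standard Gaussian $\zeta\in\mathbb R^d$ conditioned on $\|\zeta\|\le d$;
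- a vector $\nu\in\mathbb R^{j+2}$ of Cauchy variables, each conditioned to lie in $[-K,K]$;
- a uniform $b\in[-B,B]$, with $B$ chosen below.

Write $\xi=\xi_l$. The record defines the linear form
$$U(x)=\sum_{i<j}r_i\langle w_i,y_{i,1}\rangle+r_j\sum_{l'\le l}\langle\xi_{l'},y_{j,l'}\rangle+r_j\big\langle\nu,(t_1,\dots,t_j,(y_{\mathsf r})_\iota,\langle\zeta,x\rangle)\big\rangle.$$
Choose $B=\mathrm{poly}$ with $B\ge K^5$ and $B\ge\|\nabla U\|$ for all records.

Two records are *compatible* if $|\langle\xi,\xi'\rangle|\le p^4$ and $|\langle w_i,w_i'\rangle|\le p^4$ for all $i$. A random record is incompatible with a given one with probability $e^{-\Omega(p^2)}$, which is negligible.

**Lemma 12** (Cancellation). *Let $\vartheta$ be an integer combination, with coefficients not all zero, of the vectors $\xi$ of at most $2p$ pairwise compatible records. Let $2\le a\le N$. If $|\alpha|\le1$ and $\alpha$ depends on at most $2p$ coordinates of $z_a$, then $|\mathbb E_{z_a}\alpha\,e^{\mathrm i\langle\vartheta,z_a\rangle}|\le e^{-D/10}$.*

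*Proof.* Condition on those coordinates and delete them. The Gram matrix of the shortened vectors has diagonal entries at least $D/2-2p^3$ and other entries $O(p^4)$. Its eigenvalues are therefore at least $D/4$, so the Gaussian characteristic function is at most $e^{-D/8}$. The conditioning of the key changes this by $O(De^{-D/2})$. ∎

For an eldest node $f$ of level $i$, define its position and its *band* by
$$\mathrm{pos}_f(\omega)=\sum_{i'\le i}r_{i'}\langle w_{i'},z_{f^{[i']}}\rangle,\qquad \mathcal B_f=\{\omega:|b-\mathrm{pos}_f(\omega)|\le2D^2r_{i+1}\}.$$
Since $|\langle w_i,z_f\rangle|\le D^2$, we have $\mathcal B_f\subseteq\mathcal B_{f^{[i-1]}}$ for $i\ge2$. For a node $a$ of level $j$, put
$$\bar g_a(\omega)=K^{j-3J-8}\,\mathbf 1[\omega\in\mathcal B_{a^{[j-4]}}],$$
omitting the indicator if $j\le4$. This function depends on the keys only through $z_{<a}$, and
$$\|\bar g_a\|_{L^2(\mathbb P)}\le K^{-3J-4},\qquad \sum_a\|\bar g_a\|_\infty^2\le K^{-J}. \tag{7}$$

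**Lemma 13** (Representation). *There are $H=K^{-3J}/\mathrm{poly}$ and functions $g_a^\circ(\omega)$, of mean zero and independent of $\varsigma$, with the following properties. Write $\widetilde T_a(x)=H^{-1}\mathbb E_\omega\big[g_a^\circ\,|U(x)-b|\big]$.*

1. *$g_a^\circ=\mathrm{Re}(\alpha\,e^{-\mathrm i\langle\xi,z_a\rangle})$, where $|\alpha|\le\bar g_a$ and $\alpha$ depends only on $\omega$, $z_{<a}$, and $(z_{a+1})_\iota$.*
2. *On $2\mathcal X$ we have $\widetilde T_a\approx\sqrt{1+\|x\|^2}\,T_a$.*
3. *Everywhere, $|\widetilde T_a|+\|\nabla\widetilde T_a\|\le\mathrm{poly}$. Where $Q_a>p^2$, we have $\widetilde T_a\approx0$.*

*Proof.* For a standard Gaussian $\mathsf g$, the function $\phi_0(s)=\mathbb E|\mathsf g+s|/\mathbb E|\mathsf g|$ is smooth, and $\mathbb E_\zeta\phi_0(\langle\zeta,x\rangle)\approx\sqrt{1+\|x\|^2}$ for $\|x\|\le1$. Define
$$\begin{aligned}\Phi(t_1,\dots,t_j,s,s')={}&\prod_{i<j}\chi(t_i-l_i)\Big[\mathsf c_{l_j}(t_j)+\frac{\chi(t_j-l_j)}D\cos\frac{s-(z_{a+1})_\iota}D\Big]\\&\times\phi_0(s')\,\chi\Big(\frac{t_j}{8L}\Big)\chi\Big(\frac s{8\sqrt D}\Big)\chi(s').\end{aligned}$$
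For $a=N$, omit the cosine and use the register $y_N$ in place of $y_{a+1}$. On $2\mathcal X$,
$$\sqrt{1+\|x\|^2}\,T_a\approx\sigma_je^{-Q_a/2}\,\mathbb E_{\iota,\zeta}\,\Phi(t_1,\dots,t_j,(y_{a+1})_\iota,\langle\zeta,x\rangle).$$

The support of $\Phi$ has volume $O(L\sqrt D)$, and its derivatives of each fixed order are $O(L)$. So $|\widehat\Phi(\nu)|\le C_MK^7\prod_i(1+|\nu_i|)^{-M}$ for every $M$, and frequencies outside $[-K,K]^{j+2}$ contribute negligibly.

Say that $\omega$ has *type $a$* if its components $(j,l,\mathsf r)$ are the level of $a$, the last entry of $a$, and the register of $a+1$. For such $\omega$, let $A(\omega)$ be $\widehat\Phi(\nu)$ divided by the density of $\nu$ and by the probability of the type. Otherwise let $A=0$. Then $|A|\le\mathrm{poly}$.

Let $\Xi=(w_1,\dots,w_{j-1},\xi_1,\dots,\xi_{l_j})$. Let $\mathbf e$ be the concatenation of the vectors in the definition of $Q_a$, so that $\|\mathbf e\|^2=Q_a$. Let $\mathbf z=(0,\dots,0,z_{a^{[j]}},\dots,z_a)$ list the keys of the siblings up to $a$, so that $\|\mathbf z\|\le\sqrt LD$. With $\mathrm{pos}=\mathrm{pos}_{a^{[j-1]}}$, or $0$ if $j=1$, put
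$$u=\frac{U(x)-\mathrm{pos}}{r_j}=\langle\Xi,\mathbf e+\mathbf z\rangle+\big\langle\nu,(t_1,\dots,t_j,(y_{\mathsf r})_\iota,\langle\zeta,x\rangle)\big\rangle.$$
The conditioning of the Gaussians has a negligible effect, so $\mathbb Ee^{\mathrm i\langle\Xi,\mathbf e\rangle}\approx e^{-Q_a/2}$. Fourier inversion now gives, on $2\mathcal X$,
$$\sqrt{1+\|x\|^2}\,T_a\approx\sigma_j\,\mathrm{Re}\,\mathbb E\big[Ae^{-\mathrm i\langle\Xi,\mathbf z\rangle}e^{\mathrm iu}\big]. \tag{8}$$

Set $\varphi(u)=e^{\mathrm iu}\chi(u/K^6)$ and
$$g_a^\circ=HB\,\frac{\sigma_j}{r_j^2}\,\mathrm{Re}\Big[Ae^{-\mathrm i\langle\Xi,\mathbf z\rangle}\varphi''\Big(\frac{b-\mathrm{pos}}{r_j}\Big)\Big].$$
This has mean zero in $b$. It vanishes unless $|b-\mathrm{pos}|\le r_{j-3}/2$, which for $j\ge5$ implies $\omega\in\mathcal B_{a^{[j-4]}}$. As $\sigma_j/r_j^2=K^j$, property 1 holds for a suitable $H$. The identity $\varphi(u)=\frac12\int\varphi''(u')|u-u'|\,du'$ gives
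$$\widetilde T_a=\sigma_j\,\mathrm{Re}\,\mathbb E\big[Ae^{-\mathrm i\langle\Xi,\mathbf z\rangle}\varphi(u)\big].$$
This proves the first bound in property 3, because $\sigma_j\le r_j$.

If $x\in2\mathcal X$ and $Q_a\le p^2$, then $|u|=O(K^4)$. So $\varphi(u)=e^{\mathrm iu}$ near $x$, and property 2 follows from (8).

If $Q_a>p^2$, write $\chi(u/K^6)=\int\widehat\chi(s)e^{\mathrm isu/K^6}ds$. The range $|s|>K$ contributes negligibly. For $|s|\le K$, the frequency in $\Xi$ is $\mathbf e+sK^{-6}(\mathbf e+\mathbf z)$, which has norm at least $\sqrt{Q_a}/2$. The Gaussian expectation and its gradient are then negligible. Thus $\widetilde T_a\approx0$. On $2\mathcal X$ we also have $T_a\approx0$ in this case, which completes properties 2 and 3. ∎

To obtain a probability density, we stop the sum when it becomes large. Let $g_a=\varsigma g_a^\circ$ if $|g_1^\circ+\dots+g_{a'}^\circ|\le\frac14$ for all $a'<a$, and let $g_a=0$ otherwise. Put
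$$P_a=1+g_1+\dots+g_a\in[\tfrac12,\tfrac32],\qquad P_0=1,\qquad h_a=g_a/P_{a-1}.$$
The sign $\varsigma$ makes each $P_a$ a density with respect to $\mathbb P$. Both $g_a$ and $h_a$ have the form
$$\mathrm{Re}(\alpha\,e^{-\mathrm i\langle\xi,z_a\rangle}),\qquad|\alpha|\le2\bar g_a,\qquad\alpha=\alpha\big(\omega,z_{<a},(z_a)_\iota,(z_{a+1})_\iota\big). \tag{9}$$

The stopping rarely matters. Fix $\omega$. By Lemma 12, the terms $g_a^\circ$ with even $a$ are martingale differences up to negligible drift, and so are those with odd $a>1$. Azuma's inequality and (7) bound the probability of stopping by $e^{-\Omega(K^J)}$.

By Markov's inequality and Gaussian concentration, the keys are therefore *typical* except with negligible probability. This means that they are pairwise more than $2p$ apart and that $\mathbb E_\omega|P_N-1-\varsigma\sum_ag_a^\circ|$ is negligible.

### 5.3 The 2-means instance

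We define a finite measure $\mu$ on points $v=(v_0,v')\in\mathbb R\times\mathbb R^d$. It is the sum of four parts, each symmetrised by a uniform sign $v\mapsto\pm v$.

1. **Atoms.** Mass $d$ at $(\eta,0)$, with $\eta$ chosen below.
2. **Records.** Mass $2d^{-5}$, distributed as follows. Draw $\omega$ with density $P_N$. Take $v=(-b,\nabla U)/B$ if $\varsigma=1$, and $v=(\eta,0)$ otherwise.
3. **Background.** The vector $v'$ is distributed as $\zeta$, and $v_0$ has density $e^{-v_0^2/2}-\frac12$ on $[-d^{-5},d^{-5}]$.
4. **Walls.** For each $s\in[d]$, the vector $v'$ is the $s$-th unit vector, and $v_0$ has density $\frac12-\Sigma_{ss}$ on $[-B_s,B_s]$.

Here $\Sigma=\frac12d^{-5}B^{-2}\,\mathbb E_{\mathbb P}[\nabla U\,\nabla U^\top]$. It has norm at most $d^{-5}$. It is diagonal, because the law of $\nabla U$ is invariant under changing the sign of one coordinate.

Apart from the atoms, $\mu$ has mass $O(d^{-5})$. For each $x$, the projection $v_0+\langle v',x\rangle$ of this part has density $O(d)$. All points have norm at most $2d$.

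Let $h(x)=\int|v_0+\langle v',x\rangle|\,d\mu$. For typical keys and $\|x\|\le d^{-6}$, we compute the contribution of each part, up to additive constants and negligible errors.

- The records give $x^\top\Sigma x+H'\sum_a\widetilde T_a$, where $H'=H/(Bd^5)$. This formula holds for all $\|x\|\le1$.
- The background gives $2\sqrt{1+\|x\|^2}-\frac12\|x\|^2$. Indeed, the density $e^{-v_0^2/2}$ on the whole line would give $2\sqrt{1+\|x\|^2}$, and the omitted range contributes a constant $2+o(1)$.
- The walls give $\frac12\|x\|^2-x^\top\Sigma x-W(x)$, where $W(x)=\sum_s(\frac12-\Sigma_{ss})(|x_s|-B_s)_+^2$.

Choose $\eta=(2+o(1))/d$, independently of the keys, so that the constants cancel. Then
$$h(x)\approx2\sqrt{1+\|x\|^2}-W(x)+H'\sum_a\widetilde T_a(x). \tag{10}$$
Typical keys are far apart, so at most one node per register has $Q_a\le p^2$. By Lemma 13, the last term of (10) and its gradient are at most $K^{-3J}\mathrm{poly}$ everywhere.

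Set $\varepsilon=K^{-4J-c}$, where $c$ is a large constant independent of $J$. The dataset consists of $n=\mathrm{poly}/\varepsilon^2$ independent draws from the normalised $\mu$, divided by $2d$. The initial centroids are the two atoms. By Facts 3 and 4, with probability $0.98$ the sample is *accurate*: the masses of the atoms, and the masses and first moments of all halfspaces, are within $\varepsilon$ of their expectations.

**Lemma 14.** *For typical keys and an accurate sample, any solution of $\mathrm{Conv}(\varepsilon,\varepsilon)$ determines $z_N$ to within distance $1$.*

*Proof.* We work in the units of $\mu$, and write $\varepsilon'$ for any quantity of size at most $\varepsilon\cdot\mathrm{poly}$. The initial cost is $O(d^{-3})$. Hence the output centroids are $c_\pm=\pm(\eta,0)+O(d^{-2})$. Their difference is a positive multiple of some $u=(1,x)$ with $\|x\|=o(1)$. Their bisector is $\langle u,v\rangle=\theta$, where $\theta=\langle u,c_++c_-\rangle/2$.

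Let $p_\pm$ be the $\mu$-masses of the two sides. Their first moments are $\pm M$ for some vector $M$. A valid labelling agrees with the sides outside a slab of mass $\varepsilon'$, so convergence gives $c_\pm=\pm M/p_\pm+\varepsilon'$.

*The bisector nearly contains the origin.* We have $p_\pm=\Theta(d)$ and $\langle u,M\rangle=O(1)$. Symmetry and the density bound give $|p_+-p_-|=O(d|\theta|)$. Therefore
$$2\theta=\langle u,M\rangle(1/p_+-1/p_-)+\varepsilon'=O(|\theta|/d)+\varepsilon',$$
so $\theta=\varepsilon'$. It follows that
$$2M=\int v\,\mathrm{sgn}\langle u,v\rangle\,d\mu+\varepsilon'=(h-\langle x,\nabla h\rangle,\ \nabla h)+\varepsilon'.$$
Since $c_+-c_-$ is parallel to $(1,x)$, we obtain
$$\nabla h=(h-\langle x,\nabla h\rangle)\,x+\varepsilon'. \tag{11}$$

*Formula (10) applies at $x$.* The scalar in (11) is $2+o(1)$, owing to the atoms. On the other hand, consider the contributions to $\langle x,\nabla h\rangle$. The background has density at most $\frac12$ and contributes at most $\|x\|^2$. The walls contribute at most $\rho K\|x\|$. The records contribute at most $o(\|x\|^2)+K^{-3J}\mathrm{poly}\,\|x\|$. So $\|x\|\le2\rho K<d^{-6}$.

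*The point $x$ is nearly critical for $\Psi$.* Write $m(x)=\sqrt{1+\|x\|^2}$. Multiplying (11) by $(I+xx^\top)^{-1}$ shows that $\nabla(h/m)=\varepsilon'$. Together with (10) and $W\le\|x\|\|\nabla W\|$, this gives $\|\nabla W\|\le K^{-3J}\mathrm{poly}$. For large $J$, it follows that $x\in2\mathcal X$ and $W\le\|\nabla W\|^2\le\varepsilon$. By Lemma 13,
$$H'\nabla\Psi-\nabla W/m=\varepsilon'.$$
The vector $\nabla W$ is outward, and $\varepsilon\cdot\mathrm{poly}/H'\le K^{-J-6}$ for large $c$. Lemma 11 shows that the register $y_N$ of $x$ is within distance $1$ of $z_N$. ∎

### 5.4 The last key stays hidden

We first study the likelihood of the keys given an arbitrary collection of records. We then show that the state of a quantum algorithm stays close to one described by this likelihood.

A *database* is an element $S\in(\Omega\cup\{\bot\})^n$. It is *admissible* if it holds at most $K^{6J}$ records and they are pairwise compatible. The *load* $n_f$ of an eldest node $f$ is the number of records of $S$ in $\mathcal B_f$. For $f$ of level $i$, set
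$$M_f=K^{6J+3}(D^3/K^2)^i.$$
A node $a$ of level $j\ge5$ is *overloaded* if $n_f>4M_f$ for $f=a^{[j-4]}$. This depends only on $S$ and $z_{<a}$. Nodes of level at most $4$ are never overloaded. If $S$ is admissible and $a$ is not overloaded, then
$$\sum_{\omega\in S}(2\bar g_a(\omega))^2\le K^{-4}. \tag{12}$$

For such a node, let $\lambda_a$ be $\prod_{\omega\in S}(1+h_a(\omega))$ clipped to $[\frac12,2]$, and let
$$Y_a=\Big|\sum_{\omega\in S}h_a(\omega)\Big|+\Big(\sum_{\omega\in S}h_a(\omega)^2\Big)^{1/2}.$$
For an overloaded node, set $\lambda_a=1$ and $Y_a=0$. Both quantities depend only on $S$ and $z_{\le a+1}$. Finally, put $\Lambda_l=\prod_{a\ge l}\lambda_a$.

**Lemma 15** (Likelihood bounds). *Let $S$ be admissible and $l\in[N]$.*

1. *For $a\ge2$ and any values of the other keys, $\mathbb E_{z_a}Y_a^{2p}\le K^{-2p}$.*
2. *$\frac18\le\mathbb E[\Lambda_l\mid z_{\le l}]\le8$.*
3. *If $a>l$ and $X\ge0$ is a function of $z_{\le a+1}$, then $\mathbb E[\Lambda_lX\mid z_{\le l}]\le256\,\sup_{z_{<a}}\mathbb E[X\mid z_{<a}]$.*

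*Proof.* In this proof, replace $h_a$ by zero when $a$ is overloaded.

Expand $(\sum_{\omega\in S}h_a(\omega))^{2p}$. By (9) and Lemma 12, a term in which some record occurs exactly once has expectation at most $e^{-D/10}$ in absolute value. There are $e^{O(p^2)}$ terms. Group the other terms by their pattern of repetitions. By (12), they sum to at most $(2p)^{2p}K^{-4p}$. This proves part 1.

Let $E_k$ be the $k$-th elementary symmetric polynomial in the numbers $h_a(\omega)$. For complex $s$,
$$\Big|\prod_\omega(1+sh_a(\omega))\Big|\le\exp\Big(\mathrm{Re}(s)\sum_\omega h_a(\omega)+\frac{|s|^2}2\sum_\omega h_a(\omega)^2\Big).$$
Cauchy's estimate on $|s|=1/Y_a$ gives $|E_k|\le eY_a^k$. Put $\widetilde\lambda_a=\sum_{k<p}E_k$. Then $|\lambda_a-\widetilde\lambda_a|\le(CY_a)^p$ for an absolute constant $C$. Indeed, for $Y_a\le\frac1{10}$ there is no clipping and we sum the tail. For $Y_a>\frac1{10}$ we bound the two terms separately. By part 1, $\lambda_a-\widetilde\lambda_a$ is negligible in $L^2(z_a)$.

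Now let $a\ge3$. Each monomial of $\widetilde\lambda_{a-1}(\widetilde\lambda_a-1)$ has fewer than $p$ factors $h_{a-1}(\omega)$, and each of these depends on one coordinate of $z_a$. It also has between $1$ and $p-1$ factors $h_a(\omega)$, at distinct records. By Lemma 12, the sum of all $e^{O(p^2)}$ monomials has negligible expectation over $z_a$. By Cauchy–Schwarz,
$$\mathbb E_{z_{a-1}}\big|\mathbb E[\lambda_{a-1}(\lambda_a-1)\mid z_{<a}]\big|$$
is negligible for all $z_{\le a-2}$.

Write $Z_a=\mathbb E[\lambda_l\cdots\lambda_a\mid z_{\le l}]$, with $Z_{l-1}=1$. For $a\ge l+2$, the last estimate shows that $|Z_a-Z_{a-1}|$ is a negligible multiple of $Z_{a-3}$, and $Z_{a-3}\le4Z_{a-1}$. Since $Z_l,Z_{l+1}\in[\frac14,4]$, every $Z_a$ lies in $[\frac18,8]$. This proves part 2.

For part 3, first integrate $\Lambda_{a+1}$ using part 2. Then bound $\lambda_{a-1}\lambda_a\le4$, integrate $X$ over $z_a$ and $z_{a+1}$, and use $Z_{a-2}\le8$. ∎

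The *block* of an eldest node $f$ of level $i$ is $\{a:a^{[i]}=f\}$. It is an interval that starts at $f$ and has at most $2L^{J-i+1}$ nodes. Call $(z,S)$ *$l$-safe* if $n_f\le3M_f$ for every $f$ whose block contains $l$. This depends only on $S$ and $z_{\le l}$.

**Lemma 16** (Future loads). *Let $S,S'$ be admissible, and let $(z_{\le l},S)$ be $l$-safe. Let $\mathcal E$ be the event that some eldest $f>l$ has $n_f>M_f$ in $S$. Then $\mathbb E[\Lambda_l(S')\mathbf 1_{\mathcal E}\mid z_{\le l}]$ is negligible. Outside $\mathcal E$, the pair $(z,S)$ is $l'$-safe for all $l'\ge l$.*

*Proof.* Consider the first such $f$, of level $i\ge2$, and let $f'=f^{[i-1]}$. Either $f'>l$ or the block of $f'$ contains $l$. In both cases $n_{f'}\le3M_{f'}$.

Fix any $z_{<f}$ for which this last inequality holds. The vectors $w_i$ of any $p$ records of $S$ have a Gram matrix with eigenvalues at least $D/4$. Their inner products with $z_f$ therefore have joint density at most $1$. So all $p$ records lie in $\mathcal B_f$ with probability at most $(4D^2/K^2)^p$. Since $\mathcal B_f\subseteq\mathcal B_{f'}$, Markov's inequality for $\binom{n_f}p$ gives
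$$\Pr_{z_f}[n_f>M_f]\le\Big(\frac{12M_{f'}D^2}{K^2(M_f-p)}\Big)^p\le(24/D)^p,$$
which is negligible. Apply Lemma 15(3) to $S'$ and sum over $f$. The final assertion holds because blocks are intervals. ∎

**The compressed oracle.** Given the keys, let $\omega_1,\dots,\omega_n$ be independent with density $P_N$. We allow a query on index $i$ to apply any unitary $O_i(\omega_i)$ to the workspace.

Purify the keys and the records. Cell $i$ then holds $\sqrt{P_N}$ in the space $\mathbb C|\bot\rangle\oplus L^2(\mathbb P)$. The reflection $I-\mathbf d\mathbf d^*$, with $\mathbf d=(1,-\sqrt{P_N})$, exchanges this state with $|\bot\rangle$. Apply it to every cell, controlled on the keys. In the new basis all cells start empty and a query becomes $ROR$, where $R$ reflects only the queried cell. The output distribution is unchanged. A state is now a function $\psi(z,S)$ with values in the algorithm's Hilbert space.

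Call an application of $R$ a *step*. A step changes only one cell. A record that it creates has density $P_N$, so it is incompatible with an existing record with negligible probability. For fewer than $K^{6J}$ steps, we may therefore project onto admissible databases after each step, at negligible cost. From now on $R$ denotes the resulting contraction, and all databases are admissible.

Define the subspaces
$$\mathcal W_l=\big\{\sqrt{\Lambda_l(z,S)}\;\phi(z_{\le l},S)\big\}.$$
A state in $\mathcal W_l$ depends on the later keys only through the likelihood of its database. We have $\mathcal W_l\subseteq\mathcal W_{l+1}$, and the initial state lies in $\mathcal W_1$. The projector onto $\mathcal W_l$ commutes with $O$, with the algorithm's unitaries, and with multiplication by bounded functions of $(z_{\le l},S)$.

**Lemma 17** (One step). *Let $l+2\le N$, and let $\psi\in\mathcal W_l$ be a unit vector supported on $l$-safe pairs. Then $R\psi$ is at negligible distance from $\mathcal W_{l+2}$, and at distance $O(K^{-3J-4})$ from $\mathcal W_l$.*

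*Proof.* The operator $R$ and both subspaces decompose over the queried index, the keys $z_{\le l}$, and the contents $S$ of the other cells. Fix these. We may assume that $(z_{\le l},S)$ is $l$-safe. Below, $\omega$ ranges over the records for which $S+\omega$ is admissible, and integrals are with respect to $\mathbb P$. Write
$$[\phi_\bot,\phi]=\Big(\sqrt{\Lambda_l(S)}\,\phi_\bot,\ \ \omega\mapsto\sqrt{\Lambda_l(S+\omega)P_{l-1}(\omega)}\,\phi(\omega)\Big).$$
Our vector is $[\phi_\bot,\phi]$ for some $\phi_\bot,\phi$ that do not depend on $z_{>l}$. Rescale it so that $\|\phi_\bot\|+\|\phi\|_{L^2}=1$. Its norm is then $\Theta(1)$, by Lemma 15(2).

Node $l$ is not overloaded in $S$ or in $S+\omega$. Clipping is a contraction on the logarithmic scale, so
$$\vartheta(\omega):=\Big(\frac{\lambda_l(S+\omega)}{\lambda_l(S)(1+h_l(\omega))}\Big)^{1/2}=1+O(\bar g_l(\omega)).$$
This function depends on the keys only through $z_{\le l+1}$.

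Call the keys *regular* if the event of Lemma 16 does not occur and $Y_a(S)\le\frac1{20}$ for all $a>l$. By Lemmas 15 and 16, irregular keys have negligible weight under $\Lambda_l(S)$ and under every $\Lambda_l(S+\omega)$. Since $R$ acts separately for each value of the keys, irregular keys contribute negligibly to $R\psi$. The same holds for the two approximations constructed below.

For regular keys, no factor $\lambda_a$ with $a>l$ is clipped or overloaded, in $S$ or in $S+\omega$. The product telescopes:
$$\Lambda_l(S+\omega)P_{l-1}(\omega)=\Lambda_l(S)\,\vartheta(\omega)^2P_N(\omega).$$
Consequently,
$$R\psi=\psi-[\beta,-\beta/\vartheta],\qquad \beta=\phi_\bot-\int P_N\vartheta\phi .$$

Let $\beta'=\phi_\bot-\int P_{l+1}\vartheta\phi$. It is bounded and depends only on $z_{\le l+2}$, so $\psi-[\beta',-\beta'/\vartheta]\in\mathcal W_{l+2}$. Moreover,
$$\beta'-\beta=\sum_{a\ge l+2}\int g_a\vartheta\phi.$$
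For each such $a$, the function $\vartheta\phi$ is determined by $z_{<a}$. The kernel $\mathbb E[g_a(\omega)g_a(\omega')\mid z_{<a}]$ is bounded by $1$, and it is negligible on compatible pairs by Lemma 12. Each of its rows therefore has negligible $L^1$ norm. By Schur's test, $\mathbb E[\|\int g_a\vartheta\phi\|^2\mid z_{<a}]$ is negligible. Lemma 15(3) now proves the first assertion.

Finally, let $\beta''=\phi_\bot-\int P_{l-1}\phi$, so that $\psi-[\beta'',-\beta'']\in\mathcal W_l$. By (7), both $\|\beta'-\beta''\|$ and $\|\bar g_l\|_{L^2}$ are $O(K^{-3J-4})$, uniformly in the keys. Lemma 15(2) gives the same bound on the distance between the two approximations. ∎

**Lemma 18.** *An algorithm that makes at most $K^{6J-1}$ queries to the records outputs a point within distance $1$ of $z_N$ with negligible probability.*

*Proof.* Divide the steps into segments of length $T=K^{3J}$. We maintain the following invariant, discarding a negligible vector at the end of each segment. The state lies in $\mathcal W_l$ and is supported on pairs with
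$$n_f\le M_f+T(l-f+1)\qquad\text{for all eldest }f\le l. \tag{13}$$
This holds initially with $l=1$. We show that after one segment it holds with $l+2p$ in place of $l$.

The size of the block of $f$, multiplied by $T$, is at most $M_f$. So (13) implies $l$-safety. By Lemma 16, up to a negligible vector we also have $n_f\le M_f$ for all $f>l$. A step raises a load by at most one. Throughout the segment, the state is therefore supported, up to a negligible vector, on pairs with
$$n_f\le M_f+T\max\{l-f+1,0\}+T\qquad\text{for all eldest }f. \tag{14}$$
These pairs are $l'$-safe for all $l'\ge l$.

For $0\le k\le p$, let $\Pi_k$ be the projector onto $\mathcal W_{l+2k}$, and put $\Pi_{-1}=0$. Let $\psi_t$ be the state after $t$ steps of the segment, and let $\delta_k(t)=\|(I-\Pi_k)\psi_t\|$. Decompose
$$\psi_t=\Pi_{k-1}\psi_t+(\Pi_k-\Pi_{k-1})\psi_t+(I-\Pi_k)\psi_t.$$
The projector $\Pi_k$ commutes with restriction to $(l+2k)$-safe pairs. So, up to negligible error, the first part is $(l+2k-2)$-safe. By Lemma 16 it is then also $(l+2k)$-safe, and hence so is the second part. Applying Lemma 17 to these two parts gives
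$$\delta_k(t+1)\le\delta_k(t)+O(K^{-3J-4})\,\delta_{k-1}(t)+\text{negligible}.$$
We have $\delta_{-1}\le1$, and $\delta_k(0)=0$ for $k\ge0$. Thus $\delta_p(t)\le K^{-p}+\text{negligible}$ for all $t\le T$. At the end of the segment, project onto $\mathcal W_{l+2p}$ and impose (13) with $l+2p$ in place of $l$. By (14), this discards a negligible vector.

There are at most $2K^{3J-1}$ segments, and $4pK^{3J-1}=o(N)$. The final state is therefore negligibly close to $\mathcal W_l$ for some $l<N$. A fixed unit ball contains $z_N$ with negligible probability. Parts 2 and 3 of Lemma 15 finish the proof. ∎

**Theorem 19** (Quantum lower bound). *For every $\gamma>0$ and all small enough $\varepsilon$, there are a dimension at most $\varepsilon^{-\gamma}$ and a size $n\le\varepsilon^{-3}$ for which the following holds. Every quantum algorithm that solves $\mathrm{Conv}(\varepsilon,\varepsilon)$ with $k=2$ and success probability $2/3$ makes at least $\varepsilon^{-3/2+\gamma}$ queries.*

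*Proof.* Take $J$ large in terms of $\gamma$, and let $K$ be the largest integer with $K^{-4J-c}\ge\varepsilon$. Use the instance of Section 5.3. Its dimension is $d+1\le K^4\le\varepsilon^{-\gamma}$, and its size is at most $\varepsilon^{-3}$.

Fix in advance the part of $\mu$ from which each point is drawn, its sign, and all draws from parts 1, 3, and 4. These choices are independent of the keys. Each $v_i$ is then a fixed function of $\omega_i$, so a data query is a query to the records.

By Lemma 14, the algorithm locates $z_N$ to within distance $1$ with probability at least $1/2$. By Lemma 18, it makes more than $K^{6J-1}$ queries. This is at least $\varepsilon^{-3/2+\gamma}$, since $(6J-1)/(4J+c)\to3/2$ as $J\to\infty$. ∎

A solution of $\mathrm{Conv}(\varepsilon,\tau)$ remains a solution when both parameters are raised to $\max\{\varepsilon,\tau\}$. Theorems 7 and 19 therefore prove Result 1. Every solution of the hard instances has balanced clusters, so Theorems 10 and 19 also show that both exponents in Corollary 9 are optimal.

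## References

[1] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inf. Theory*, 1982.

[2] I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: A quantum algorithm for unsupervised machine learning. *NeurIPS*, 2019.

[3] A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.

[4] T. Chen et al. Provably faster randomized and quantum algorithms for k-means clustering via uniform sampling. arXiv:2504.20982.

[5] R. Jaiswal. A quantum approximation scheme for k-means. arXiv:2308.08167.

[6] Y. Xue, X. Chen, T. Li, S. H.-C. Jiang. Near-optimal quantum coreset construction algorithms for clustering. arXiv:2306.02826.

[7] L. Bottou, Y. Bengio. Convergence properties of the k-means algorithms. *NIPS*, 1994.

[8] A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. arXiv:2308.01582.

[9] Y. Zhang, C. Zhang, C. Fang, L. Wang, T. Li. Quantum algorithms and lower bounds for finite-sum optimization. arXiv:2406.03006.

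[10] C. Zhang, T. Li. Quantum lower bounds for finding stationary points of nonconvex functions. arXiv:2212.03906.

[11] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[12] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[14] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[15] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[16] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

[17] Y. Hamoudi, F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. *TQC*, 2021.

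[18] P. Gopalan, A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing*, 2020.

[19] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[21] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
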